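# Sharp Classification Guarantees for Flow-Based Self-Supervised Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the loss of Flow-Based Distribution Matching (FBDM) controls downstream classification without an identifiability assumption. The existing guarantee assumes that transport cost controls leakage between classes. It holds only below a loss threshold that is exponentially small in the Lipschitz constant $L$ of the velocity field, and it decays as the square root of the loss. For a uniform reference, our nearest-centroid bound needs neither the assumption nor the threshold and has a weaker margin condition. It is linear in the loss, with optimal coefficients of order $L^2$ for alignment and $L$ for velocity regression. For linear probes we find the exact admissible augmentation distance. When the reference weights equal $K$ arbitrary class priors, the worst-case error is multiplied by $\frac12\log_2K+O(1)$. Under capacitated minibatch assignment, velocity regression alone controls the linear-probe error, with no alignment loss.

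## 1 Introduction

Self-supervised learning (SSL) must keep the views of one image together and different classes apart, although it never observes a class. FBDM (Jiao et al., 2026b) pairs each representation with a target in one of several separated reference components. It then regresses the velocity of the spherical path between them, using the objective

$$\mathcal R_{\rm FBDM}=\mathcal R_{\rm FM}+\lambda\mathcal R_{\rm align}.$$

Theorem 1 of that paper bounds the error of the nearest-centroid classifier $G_f$. In the notation of Sections 3 and 4, it states that

$$\operatorname{Err}(G_f)\le 1-\sigma+\frac{N}{\varepsilon_{\rm al}}\sqrt{\frac{d^\star}{\lambda}\mathcal R_{\rm FBDM}}
\quad\text{if}\quad e^{-L_v}\Delta>4L_f\delta+8\varepsilon_{\rm al}+12(1-\sigma). \tag{1}$$

Here $L_v$ is the time integral of the field's Lipschitz constant and $\varepsilon_{\rm al}>0$ is a tolerance. The theorem has three further requirements. There must be as many components as classes. The loss must lie below a threshold, which is at most $\lambda p_{\min}^2e^{-4L_v}/(N^2d^\star)$. Finally, *transport identifiability* must hold: the class mass sent to wrong components is assumed to be at most a constant times the terminal Wasserstein error.

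The last requirement is a condition on the learned encoder that involves the labels. When $\mathcal R_{\rm FM}=0$, it already says that the representation of a view determines its label.

We derive the correspondence between classes and components from the loss. Our argument compares two regression paths directly and never solves the learned ODE. If the paths start close together and end in different components, one of them has a large regression cost. The inexpensive paths of a class therefore end in a single component, and a mass count limits how often two classes share one.

Our contributions are:

- A nearest-centroid guarantee that is linear in the loss and needs no identifiability assumption or loss threshold. For Lipschitz fields, polynomial factors replace the exponential ones (Theorem 1).
- Linear-probe guarantees for arbitrary priors and weights (Theorem 2), and a guarantee without alignment for the minibatch assignment of FBDM (Theorem 3).
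- Matching examples for the loss coefficients, the margin conditions and the logarithmic effect of unequal weights (Theorem 4).

## 2 Related Work

Huang et al. (2023) introduced $(\sigma,\delta)$-augmentations and the argument that links same-class images through nearby views, which we use. Their bound has a square-root rate and requires separated class means. Distribution Matching (Jiao et al., 2026a) and FBDM obtain this separation from identifiability assumptions.

Wei et al. (2021) show, under expansion, that a consistent hard classifier recovers the classes when every predicted cluster outweighs a multiple of the consistency loss. Their error bound is linear, and the case $b<w_{\min}$ of Theorem 1(a) follows the same principle. We extract consistency from a velocity loss and also treat the regime in which classes merge. For the latter we use majorization and an entropy inequality of Hellman and Raviv (1970).

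Flow-matching errors are usually propagated by Grönwall's inequality (Benton et al., 2024), whereas Lemma 2 also uses the shape of the paths. Some restriction on the field is needed, since a collapsed source has zero loss for a singular field (Chen et al., 2025). Theorem 3 uses a minibatch form of the classical link between capacitated assignments and power diagrams (Aurenhammer et al., 1998). Boïté et al. (2026) study expected minibatch plans in generative flow matching.

## 3 Flow-Based Distribution Matching

**Notation.** Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $\mathbb S$ is the unit sphere in $\mathbb R^{d^\star}$, $d^\star\ge2$. The data are $(\mathbf X,Y)\sim P$ with $Y\in[K]$, priors $p_k>0$ and class laws $P_k$. The encoder is $f:\mathcal X\to\mathbb S$.

### 3.1 Representations and Reference Targets

Let $\mathcal T$ be a family of $N$ measurable maps $\mathcal X\to\mathcal X$ that contains the identity. Draw $A,A'$ uniformly from $\mathcal T$, independently of each other and of $(\mathbf X,Y)$. Put $\mathbf Z_0=f(A\mathbf X)$.

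The reference has $K'\ge2$ centers $\mathbf c_j\in\mathbb S$. Component $j$ is supported on a set $\mathcal S_j\subset\mathbb S$ within distance $r_\varepsilon$ of $\mathbf c_j$, and

$$\Delta:=\min_{i\ne j}\|\mathbf c_i-\mathbf c_j\|-2r_\varepsilon>0 .$$

The target $\mathbf R\in\bigcup_j\mathcal S_j$ may be coupled with $(\mathbf X,Y,A)$ in any way such that $\mathbf R\ne-\mathbf Z_0$ almost surely. Define $J$ by $\mathbf R\in\mathcal S_J$, and let $w_j=P(J=j)$.

### 3.2 Capacitated Minibatch Assignment

One such coupling is used in training. Draw $B$ independent images with two views each. Let $\mathbf q_i$ be the normalized sum of the two representations of image $i$, where the sum is assumed nonzero almost surely. Choose $(J_1,\dots,J_B)\in[K']^B$ to maximize $\sum_i\mathbf q_i^\top\mathbf c_{J_i}$, using each component at most $m\ge B/K'$ times. Ties are broken by a fixed order on $[K']^B$.

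Both views of image $i$ receive one target in $\mathcal S_{J_i}$, which is a function of $J_i$ and independent noise. The *minibatch coupling* pairs the first view at a uniformly chosen position with its target. It satisfies $w_{\max}\le m/B$.

### 3.3 Spherical Paths

For $\mathbf r\neq-\mathbf z$, let $\gamma_{\mathbf z,\mathbf r}:[0,1]\to\mathbb S$ be the shortest constant-speed geodesic from $\mathbf z$ to $\mathbf r$. Fix a strictly increasing $C^1$ clock $s$ with $s(0)=0$ and $s(1)=1$. Time $T$ is sampled independently from a density $q_T\ge q_{\min}>0$. For a measurable field $\mathbf v$, define

$$\operatorname{cost}(\mathbf z,\mathbf r)=\int_0^1q_T(t)\,\|\mathbf v(\mathbf z_t,t)-\dot{\mathbf z}_t\|^2\,dt,\qquad \mathbf z_t=\gamma_{\mathbf z,\mathbf r}(s(t)).$$

## 4 Theoretical Analysis

### 4.1 Questions Guiding the Analysis

We study whether the loss itself ties classes to components, how much error a given loss permits, and what shared targets achieve without explicit alignment. Appendices A and B prove the upper bounds, and Appendix C proves the lower bounds.

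### 4.2 Population Risks and Assumptions

The two risks are

$$\mathcal R_{\rm FM}=\frac{\mathbb E\operatorname{cost}(\mathbf Z_0,\mathbf R)}{d^\star},\qquad
\mathcal R_{\rm align}=\frac{\mathbb E\|f(A\mathbf X)-f(A'\mathbf X)\|^2}{d^\star}.$$

**Assumption 1** ($(\sigma,\delta)$-augmentation). The encoder is $L_f$-Lipschitz. Each class has a measurable core $C_k^\circ$ with $P_k(C_k^\circ)\ge\sigma$, and any $\mathbf x,\mathbf x'\in C_k^\circ$ satisfy $\min_{A,A'\in\mathcal T}\|A\mathbf x-A'\mathbf x'\|\le\delta$.

**Assumption 2** (Early one-sided regularity). There is a measurable $\ell:[0,1]\to[0,\infty]$ such that

$$\langle\mathbf v(\mathbf z,t)-\mathbf v(\mathbf z',t),\mathbf z-\mathbf z'\rangle\le\ell(t)\|\mathbf z-\mathbf z'\|^2\qquad(\mathbf z,\mathbf z'\in\mathbb S),$$

and $\Lambda(t):=\int_0^t\ell$ is finite for some $t>0$.

Assumption 1 is that of Jiao et al. (2026b). Assumption 2 is weaker than their flow regularity and allows the field to blow up at late times. Define the *expansion factor*

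$$M=\min\Big\{e^{\Lambda(1)},\ \inf_{0<t\le1}\frac{e^{\Lambda(t)}+2}{s(t)}\Big\}. \tag{2}$$

In their setting $M\le e^{L_v}$. If the field is $L$-Lipschitz with $L\ge1$ and the clock is concave, as all their reported clocks are, then $t=1/L$ gives

$$M\le(e+2)L<5L. \tag{3}$$

Put $\chi=\max\{q_{\min},\,M\operatorname{ess\,inf}(q_T\dot s)\}$. Their sampling rule $q_T=\dot s$ gives $\chi\ge Mq_{\min}^2$. For a margin $g>0$, specified in each theorem, set

$$\eta=\frac{128\,d^\star}{g^2}\Big(2N\mathcal R_{\rm align}+\frac{\mathcal R_{\rm FM}}{\chi}\Big),\qquad b=1-\sigma+\eta. \tag{4}$$

Two further quantities depend only on the probability vectors $p$ and $w$:

$$\kappa=\min\{\sigma p_{\min},\,2\sigma p_{\min}-w_{\max}\},\qquad
\zeta=\sup_{t\ge0}\Big\{\sum_k\min(p_k,t)-\sum_j\min(w_j,t)\Big\}.$$

The condition $\kappa>0$ ensures that no component has room for two cores. The defect $\zeta$ vanishes when $p$ majorizes $w$. This includes $w=p$, and uniform $w$ with $K'=K$.

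### 4.3 Population Misclassification Guarantees

Let $\mathbf m_k=\mathbb E[\mathbf Z_0\mid Y=k]$ and $G_f(\mathbf x)=\arg\min_k\|f(\mathbf x)-\mathbf m_k\|$. Write $\operatorname{Err}(G_f)=P\{G_f(\mathbf X)\ne Y\}$. These are the classifier and the error in (1).

**Theorem 1** (The loss controls nearest-centroid error). *Suppose Assumptions 1–2 hold and*

$$g:=\Delta/M-2L_f\delta-4(1-\sigma)>0 .$$

*(a) If $K'=K$ and $w_{\min}>0$, then $\operatorname{Err}(G_f)\le b+w_{\max}\lfloor b/w_{\min}\rfloor$. In particular, for uniform weights and arbitrary priors,*

$$\operatorname{Err}(G_f)\le2(1-\sigma+\eta).$$

*(b) For any $K'$, if $\kappa>0$, then*

$$\operatorname{Err}(G_f)\le1-\sigma+(1+w_{\max}/\kappa)\,\eta .$$

The margin condition in (1) implies $g>8\varepsilon_{\rm al}$, so ours is weaker. Since $\Delta\le2$, a positive $g$ forces $\sigma>1/2$. Part (b) therefore always applies when $K'=K$ and $p_k=w_k=1/K$.

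In that balanced case, take the setting of (3) with $q_T=\dot s$, and suppose $2L_f\delta+4(1-\sigma)\le\Delta/(10L)$. Then $g\ge\Delta/(2M)$ and $w_{\max}/\kappa\le10/9$. Hence, for an absolute constant $C$ and every value of the loss,

$$\operatorname{Err}(G_f)\le1-\sigma+\frac{Cd^\star}{\Delta^2}\Big(NL^2\,\mathcal R_{\rm align}+\frac{L}{q_{\min}^2}\,\mathcal R_{\rm FM}\Big). \tag{5}$$

With $L_v=L$, the bound (1) requires $L_f\delta$ and $1-\sigma$ to be $O(e^{-L})$, and its coefficient grows at least as fast as $e^L$.

**Remark.** If every hypothesis of (1) is retained, a linear rate is elementary, for any weights. The proof of (1) gives $\operatorname{Err}(G_f)\le1-\sigma+P\{D(\mathbf X)>\varepsilon_{\rm al}\}$, with $D$ as in Lemma 3. That lemma bounds the probability by $Nd^\star\mathcal R_{\rm align}/\varepsilon_{\rm al}^2$. The work in Theorem 1 lies in removing the hypotheses and the exponential factors.

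A fitted linear probe needs less margin. Let $\operatorname{Err}_{\rm lin}(f)$ be the infimal error of classifiers that maximize $K$ affine functions of $f(\mathbf x)$, with ties broken by a fixed order.

**Theorem 2** (The loss controls linear-probe error). *Suppose Assumptions 1–2 hold and $g:=\Delta/M-L_f\delta>0$.*

*(a) If $K'=K$ and $w$ is uniform, then $\operatorname{Err}_{\rm lin}(f)\le\frac32b$.*

*(b) If $\kappa>0$, then $\operatorname{Err}_{\rm lin}(f)\le1-\sigma+\big(1+\frac{w_{\max}}{2\kappa}\big)\eta$.*

*(c) For all $K'$, $p$ and $w$, $\operatorname{Err}_{\rm lin}(f)\le(\frac12\log_2K+4)(b+\zeta)$.*

**Theorem 3** (Shared targets replace alignment). *For the minibatch coupling, Theorem 2 also holds with*

$$\eta=\frac{128\,N^2d^\star}{\chi g^2}\,\mathcal R_{\rm FM},\qquad b=1-\sigma+\eta .$$

This covers $\lambda=0$, where (1) gives no information. Part (b) also covers references with more components than classes. Jiao et al. (2026b) use $m\le9$, with $(K,K',B)=(100,160,512)$ on CIFAR-100 and $(200,320,1024)$ on Tiny ImageNet. In both cases $w_{\max}\le m/B$ gives $\kappa>0$ whenever $\sigma\ge0.88$.

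Their ImageNet runs add a velocity-energy penalty. This penalty can replace Assumption 2.

**Proposition 1** (Energy replaces regularity). *Let $\mathbf U$ and $\mathbf V\in L^2$ be the target and predicted velocities at time $T$ on the path from $\mathbf Z_0$ to $\mathbf R$. Suppose that, for some $\beta>0$, the scale $c=1$ minimizes $\mathbb E\|c\mathbf V-\mathbf U\|^2+\beta\,\mathbb E\|c\mathbf V\|^2$. Then Theorems 1–3 hold without Assumption 2, with $M=1$ and $\chi=(\frac\beta{1+\beta})^2\,\mathbb E[\dot s(T)^2]$.*

### 4.4 Matching Lower Bounds

Let $\operatorname{Err}^*$ be the least error of any classifier based on $f(\mathbf X)$.

**Theorem 4** (Sharpness). *Fix $L\ge1$. Each case below occurs under Assumptions 1–2 with $K'=K$, $\Delta=\sqrt2$, $s(t)=t$, $q_T=1$, an $L$-Lipschitz field, and $M\le e^{\Lambda(1)}\le L$. The weights are uniform in (a)–(e), and both risks vanish in (c)–(f).*

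*(a) For $N\ge2$ and $\alpha\in(0,\frac12]$: $\sigma=1$, $\delta=\mathcal R_{\rm FM}=0$, and $\operatorname{Err}^*=\alpha\ge\frac15NL^2d^\star\mathcal R_{\rm align}$.*

*(b) For rational $\alpha\in(0,\frac12]$: $\sigma=1$, $\delta=\mathcal R_{\rm align}=0$, and $\operatorname{Err}^*=\alpha\ge\frac45Ld^\star\mathcal R_{\rm FM}$.*

*(c) $\sigma=1$, $L_f\delta=\Delta/M$, and $\operatorname{Err}^*=\frac12$.*

*(d) For $L\ge4$: $\delta=0$, $1-\sigma=2/L$, and $\operatorname{Err}(G_f)\ge\frac12$.*

*(e) For even $K\ge4$: $\delta=0$, $1-\sigma=1/K$, and $\operatorname{Err}^*=(\frac32-\frac1{K-1})(1-\sigma)$.*

*(f) For $K=2^h\ge2$ and $\sigma\in[\frac12,1)$: $\delta=0$, $w=p$, and*

$$\operatorname{Err}^*=\frac{(h+1)(1-\sigma)}{2\{1+h(1-\sigma)\}}.$$

By (a) and (b), the linear rate and the factors $NL^2$ and $L$ in (5) are optimal. If only $\Lambda(1)\le L_v$ is known, the factors $e^{2L_v}$ and $e^{L_v}$ are needed.

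Case (c) shows that the margin condition of Theorem 2 is exact. Case (d) shows that the nearest-centroid rule also needs $1-\sigma=O(1/M)$. Cases (e) and (f) show that the constant $\frac32$ and the leading term $\frac12\log_2K$ cannot be lowered. In particular, with enough classes, zero loss and exactly matched priors allow error at least $1/4$ for any $\sigma\in[\frac12,1)$.

## 5 Conclusion

Velocity regression ties classes to reference components once the weights are uniform or capacity-limited. The resulting error is linear in the loss, with optimal dependence on the regularity of the field.

Like (1), our results concern population risks and the normalized representation, and we have not measured the margins on trained networks. The lower bounds use the general couplings of Section 3.1, so they do not settle whether the factor $N^2$ in Theorem 3 is needed.

## A Flow-Matching Estimates

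### A.1 Separation of Spherical Paths

We begin with a chordal form of geodesic comparison in nonnegative curvature.

**Lemma 1** (Paths separate at a linear rate). *For non-antipodal pairs $(\mathbf z,\mathbf r)$ and $(\mathbf z',\mathbf r')$, and $s\in[0,1]$,*

$$\|\gamma_{\mathbf z,\mathbf r}(s)-\gamma_{\mathbf z',\mathbf r'}(s)\|\ge s\|\mathbf r-\mathbf r'\|-2\|\mathbf z-\mathbf z'\| .$$

*Proof.* Call the paths $\gamma$ and $\gamma'$, and first let $\mathbf z'=\mathbf z$. Write $\gamma(s)=\cos(s\omega)\mathbf z+\sin(s\omega)\mathbf u$, with $\omega\in[0,\pi)$ and a unit vector $\mathbf u\perp\mathbf z$. Write $\gamma'$ likewise. Then

$$\|\gamma(s)-\gamma'(s)\|^2=4\sin^2\frac{s|\omega-\omega'|}2+\sin(s\omega)\sin(s\omega')\|\mathbf u-\mathbf u'\|^2 .$$

Since $\sin(sx)\ge s\sin x\ge0$ on $[0,\pi]$, this is at least $s^2\|\mathbf r-\mathbf r'\|^2$.

In general, let $\mathbf Q$ be the rotation taking $\mathbf z'$ to $\mathbf z$ in a plane containing both. It moves each unit vector by at most $\|\mathbf z-\mathbf z'\|$. The first case, applied to $\gamma$ and $\mathbf Q\gamma'$, gives

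$$\|\gamma(s)-\gamma'(s)\|\ge s\|\mathbf r-\mathbf Q\mathbf r'\|-\|\mathbf z-\mathbf z'\|\ge s\|\mathbf r-\mathbf r'\|-2\|\mathbf z-\mathbf z'\|.\qquad\square$$

### A.2 The Cost of Splitting Nearby Representations

For $0<g\le\Delta/M$, put

$$\rho=\frac\Delta M-\frac g2,\qquad\theta=\frac{\chi g^2}{128}.$$

Call a path *cheap* if its cost is below $\theta$. Markov's inequality gives

$$P\{\operatorname{cost}(\mathbf Z_0,\mathbf R)\ge\theta\}\le d^\star\mathcal R_{\rm FM}/\theta. \tag{6}$$

**Lemma 2** (Nearby cheap paths share a component). *Under Assumption 2, two cheap paths with targets in $\bigcup_j\mathcal S_j$ and starting points at distance at most $\rho$ end in the same component.*

*Proof.* Let $\mathbf z_t$ and $\mathbf z'_t$ start within distance $\rho$ and end in different components. We show that their larger cost, denoted $c$, is at least $\theta$. Define

$$H(t)=\max\{\rho,\|\mathbf z_t-\mathbf z_t'\|\},\qquad
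u(t)=\|\mathbf v(\mathbf z_t,t)-\dot{\mathbf z}_t\|+\|\mathbf v(\mathbf z'_t,t)-\dot{\mathbf z}'_t\|.$$

The function $H$ is Lipschitz, with $H(0)=\rho$ and $H(1)\ge\Delta$. By Lemma 1,

$$H(t)\ge\max\{\rho,\ s(t)\Delta-2\rho\}. \tag{7}$$

Where $H>\rho$, differentiating the distance and using Assumption 2 gives $\dot H\le\ell H+u$. On $\{H=\rho\}$ we have $\dot H=0$ almost everywhere. Divide by $H$ and integrate. With $S=\sup_tH(t)e^{-\Lambda(t)}$, we obtain

$$\log(S/\rho)\le\int_0^1\frac{u(t)}{H(t)}\,dt .$$

We have $S\ge\rho$ and $S\ge\Delta e^{-\Lambda(1)}$. Also, (7) gives $s(t)\Delta\le H(t)+2\rho\le(e^{\Lambda(t)}+2)S$ for every $t$. Hence $S\ge\Delta/M$, and

$$\log(S/\rho)\ge1-\rho/S\ge\frac{Mg}{2\Delta}.$$

Since $\int q_Tu^2\le4c$, Cauchy–Schwarz yields

$$\frac{M^2g^2}{4\Delta^2}\le4c\,I,\qquad I:=\int_0^1\frac{dt}{q_T(t)H(t)^2}. \tag{8}$$

It remains to bound $I$. First, $I\le1/(q_{\min}\rho^2)$. Second, if $q_s:=\operatorname{ess\,inf}(q_T\dot s)>0$, then $1/q_T\le\dot s/q_s$, and (7) gives

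$$I\le\frac1{q_s}\int_0^\infty\frac{ds}{\max\{\rho,s\Delta-2\rho\}^2}=\frac4{q_s\rho\Delta}.$$

Because $\rho\ge\Delta/(2M)$, the two bounds imply $I\le8M^2/(\chi\Delta^2)$. Substituting into (8) gives $c\ge\chi g^2/128$. $\square$

## B Proofs of the Classification Guarantees

### B.1 Key Notation and Proof Sketch

We discard a null set so that almost-sure properties hold at every outcome. Call an event $E$ *coherent* if:

- $E\subseteq\{\mathbf X\in C_Y^\circ\}$ and $P(\{\mathbf X\in C_Y^\circ\}\setminus E)\le\eta$;
- any two outcomes in $E$ with the same $Y$ have the same $J$.

For such an event, $P(E^c)\le b$. Moreover, $J=\tau(Y)$ on $E$, for a map $\tau$ defined on the classes that occur in $E$. A component is *occupied* if it lies in the range of $\tau$. Set

$$n=K-|\operatorname{range}\tau|,\qquad\tilde p_k=P(E,Y=k),\qquad\tilde w_j=P(E,J=j).$$

For each occupied $j$, choose a *leading class* $k_j\in\tau^{-1}(j)$ that maximizes $\tilde p_k$. Put $\mu_j=\tilde w_j-\tilde p_{k_j}$ and $\mu=\sum_j\mu_j$.

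**Proof sketch.** Each theorem is proved in three steps.

1. **Find a coherent event.** Assumption 1 places same-class paths close together, and Lemma 2 gives them a common component.
2. **Bound the effect of merged classes.** Lemmas 4 and 5 control $n$ and $\mu$ using masses alone.
3. **Classify the starting representations.** The centroid rule errs with probability at most $b+nw_{\max}$, and a linear probe with probability at most $b+\mu$.

### B.2 Alignment and the Spread of Views

**Lemma 3** (Alignment controls view diameter). *Let $D(\mathbf x)=\max_{A,A'\in\mathcal T}\|f(A\mathbf x)-f(A'\mathbf x)\|$. Then $\mathbb E[D(\mathbf X)^2]\le Nd^\star\mathcal R_{\rm align}$. Under Assumption 1, all $\mathbf x,\mathbf x'\in C_k^\circ$ and $A,A'\in\mathcal T$ satisfy*

$$\|f(A\mathbf x)-f(A'\mathbf x')\|\le D(\mathbf x)+L_f\delta+D(\mathbf x'). \tag{9}$$

*Proof.* Let $\mathbf y_1,\dots,\mathbf y_N$ be the representations of the views of $\mathbf x$, with mean $\bar{\mathbf y}$. Keeping only a farthest pair in the second sum gives

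$$\frac1{N^2}\sum_{i,j}\|\mathbf y_i-\mathbf y_j\|^2=\frac2N\sum_i\|\mathbf y_i-\bar{\mathbf y}\|^2\ge\frac{D(\mathbf x)^2}N .$$

Taking expectations proves the first claim. For (9), apply the triangle inequality through two views at distance at most $\delta$. $\square$

### B.3 Classes That Share a Component

**Lemma 4** (Weights limit merging). *For a coherent event, $\mu\le nw_{\max}/2$. If $K'=K$ and $w_{\min}>0$, then $n\le\lfloor b/w_{\min}\rfloor$. If $\kappa>0$, then $n\le\eta/\kappa$.*

*Proof.* Let $n_0$ count the classes absent from $E$, and let $n_j=|\tau^{-1}(j)|$ for occupied $j$. Then $n=n_0+\sum_j(n_j-1)$. The first claim follows from

$$\mu_j\le(1-1/n_j)\tilde w_j\le(n_j-1)w_{\max}/2 .$$

If $K'=K$, exactly $n$ components are unoccupied. All their mass lies in $E^c$, so $nw_{\min}\le b$.

For the last claim, count the core mass outside $E$. An absent class contributes at least $\sigma p_{\min}\ge\kappa$. If $n_j\ge2$, the classes in $\tau^{-1}(j)$ together contribute at least $n_j\sigma p_{\min}-w_{\max}\ge(n_j-1)\kappa$. These contributions are disjoint, so $n\kappa\le\eta$. $\square$

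When the weights are unequal, we compare masses at every scale.

**Lemma 5** (Merging costs a logarithmic factor). *For a coherent event, $\mu\le(\frac12\log_2K+3)(b+\zeta)$.*

*Proof.* Fix $\xi>b+\zeta$. For occupied $j$, define

$$\varphi_j(t)=\sum_{k\in\tau^{-1}(j)}\min(\tilde p_k,t)-\min(\tilde w_j,t)\ \ge0 .$$

We have $\tilde p_k\le p_k$, $\tilde w_j\le w_j$, and $\sum_{j\in[K']}(w_j-\tilde w_j)\le b$. Therefore

$$\sum_j\varphi_j(t)\le\min\{Kt,\ b+\zeta\}. \tag{10}$$

*Components with $\tilde w_j>2\xi$.* Here $\tilde p_{k_j}\ge\xi$, since otherwise $\varphi_j(\xi)=\tilde w_j-\xi>\xi$, contrary to (10). Hence

$$\varphi_j(\xi)=\sum_{k\in\tau^{-1}(j)\setminus\{k_j\}}\min(\tilde p_k,\xi).$$

This sum is below $\xi$, so no term is truncated and it equals $\mu_j$. By (10), these components contribute at most $\xi$ to $\mu$.

*Components with $0<\tilde w_j\le2\xi$.* For $0<a\le2\xi$ we have $\int_0^{2\xi}\min(a,t)\,dt/t=a+a\log(2\xi/a)$. Thus

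$$\int_0^{2\xi}\varphi_j(t)\frac{dt}t=\sum_{k\in\tau^{-1}(j)}\tilde p_k\log\frac{\tilde w_j}{\tilde p_k}\ge(2\log2)\,\mu_j .$$

The last step is the Hellman–Raviv inequality: a probability vector with largest entry $x$ has entropy at least $(2\log2)(1-x)$. For $x\le\frac12$, it follows from the lower bound $-\log x$ and convexity. For $x\ge\frac12$, it follows from the lower bound given by the binary entropy of $x$ and concavity.

By (10), these integrals sum to at most $\int_0^{2\xi}\min(Kt,\xi)\,dt/t=\xi\{1+\log(2K)\}$. Combining the two cases,

$$\mu\le\xi\Big(1+\frac{1+\log(2K)}{2\log2}\Big)\le\xi\big(\tfrac12\log_2K+3\big).$$

Let $\xi\downarrow b+\zeta$. $\square$

### B.4 Proof of Theorem 1

Put $\bar D_k=\mathbb E[D(\mathbf X)\mid Y=k]$ and $a=g/8+L_f\delta+2(1-\sigma)$, so that $\rho=2a+g/4$. Define

$$E=\{\mathbf X\in C_Y^\circ,\ \ D(\mathbf X)+\bar D_Y\le g/8,\ \ \operatorname{cost}(\mathbf Z_0,\mathbf R)<\theta\}.$$

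Jensen's inequality and Lemma 3 give $\mathbb E[(D(\mathbf X)+\bar D_Y)^2]\le4Nd^\star\mathcal R_{\rm align}$. By Markov's inequality and (6), the core mass outside $E$ is at most $\eta$.

Average (9) over $\mathbf x'\sim P_k$ and $A'$, bounding the distance by $2$ when $\mathbf x'\notin C_k^\circ$. On $E$ this gives

$$\|f(A\mathbf X)-\mathbf m_Y\|\le a\qquad\text{for every }A\in\mathcal T. \tag{11}$$

Two outcomes in $E$ with the same label therefore start within $2a\le\rho$ of each other. By Lemma 2, $E$ is coherent.

Say that class $l$ is *near* component $j$ if some outcome in $E$ has $J=j$ and $\|f(\mathbf X)-\mathbf m_l\|\le a$. For two outcomes in $E$ with different components, Lemma 2 gives

$$\|f(\mathbf X)-f(\mathbf X')\|\ge\|\mathbf Z_0-\mathbf Z_0'\|-g/4>\rho-g/4=2a .$$

So each of the $K$ classes is near at most one component. By (11), each of the $K-n$ occupied components has a near class. At most $n$ components can therefore have two or more.

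Suppose an outcome in $E$ is misclassified as $l\ne Y$. Then $\|f(\mathbf X)-\mathbf m_l\|\le\|f(\mathbf X)-\mathbf m_Y\|\le a$, so both $l$ and $Y$ are near $J$. Consequently,

$$\operatorname{Err}(G_f)\le b+nw_{\max}.$$

Lemma 4 gives (a) and (b). $\square$

### B.5 Proof of Theorem 2

Here $\rho=L_f\delta+g/2$. Define

$$E=\{\mathbf X\in C_Y^\circ,\ \ D(\mathbf X)\le g/6,\ \ \operatorname{cost}(\mathbf Z_0,\mathbf R)<\theta\}.$$

By Lemma 3 and (6), the core mass outside $E$ is at most $\eta$. By (9), the representations of any views of two same-label outcomes in $E$ lie within $L_f\delta+g/3<\rho$. Lemma 2 shows that $E$ is coherent.

For each occupied $j$, let $\mathbf y_j$ be the value of $\mathbf Z_0$ at one outcome in $E\cap\{Y=k_j\}$. At any outcome in this event, and for any occupied $i\ne j$, (9) and Lemma 2 give

$$\|f(\mathbf X)-\mathbf y_j\|\le L_f\delta+g/3=\rho-g/6<\|f(\mathbf X)-\mathbf y_i\| .$$

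Give class $k_j$ the affine score $2\mathbf y_j^\top f(\mathbf x)-1$, and give every other class a sufficiently negative constant score. This classifier is correct on $E\cap\{Y=k_J\}$, so

$$\operatorname{Err}_{\rm lin}(f)\le b+\mu. \tag{12}$$

Lemma 4 gives (a) and (b), and Lemma 5 gives (c). $\square$

### B.6 Proof of Theorem 3

Let $\Xi$ collect the chosen position $i$, the other images with their views, and the target noise. It is independent of $(\mathbf X,Y,A,A')$ at position $i$.

For each $j$, consider the feasible assignments with $J_i=j$. The preferred one does not depend on $\mathbf q_i$, because the $i$th term of the objective is the same for all of them. Let $V_j(\Xi)$ be the sum of its other terms. Then

$$J=\Psi_\Xi(\mathbf q_i),\qquad\Psi_\Xi(\mathbf q):=\arg\max_j\{\mathbf q^\top\mathbf c_j+V_j(\Xi)\},$$

with ties broken by an order that depends only on $\Xi$.

Given $(\mathbf X,\Xi)$, let $J_{A,A'}$ and $\mathbf R_{A,A'}$ be the component and target that result from the views $A,A'\in\mathcal T$. Both are symmetric in $(A,A')$. Define

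$$E=\Big\{\mathbf X\in C_Y^\circ,\ \ \max_{A,A'\in\mathcal T}\operatorname{cost}(f(A\mathbf X),\mathbf R_{A,A'})<\theta\Big\}.$$

Each ordered pair has probability $N^{-2}$, so all these paths are almost surely well defined. The maximum has expectation at most $N^2d^\star\mathcal R_{\rm FM}$. The core mass outside $E$ is therefore at most $N^2d^\star\mathcal R_{\rm FM}/\theta=\eta$.

On $E$, apply Lemma 2 to paths with a common starting point. Together with symmetry, it gives

$$J_{A,A}=J_{A,A'}=J_{A',A}=J_{A',A'} .$$

All pairs of views thus receive the same component. Taking both views to be the identity shows that $J=\Psi_\Xi(f(\mathbf X))$ on $E$.

Two same-label outcomes in $E$ have views whose representations lie within $L_f\delta\le\rho$. Each of these views starts a cheap path into the component of its outcome. By Lemma 2 the two components agree, so $E$ is coherent.

For fixed $\Xi$, give class $k_j$ the score $\mathbf c_j^\top f(\mathbf x)+V_j(\Xi)$, with the tie order of $\Psi_\Xi$. Give the remaining classes a sufficiently negative constant score. This classifier is correct on $E\cap\{Y=k_J\}$, so its error averaged over $\Xi$ is at most $b+\mu$. Since $\Xi$ is independent of $(\mathbf X,Y)$, some value of $\Xi$ gives (12). Lemmas 4 and 5 finish the proof. $\square$

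### B.7 Proof of Proposition 1

The first-order condition is $\mathbb E\langle\mathbf V,\mathbf U\rangle=(1+\beta)\mathbb E\|\mathbf V\|^2$. Hence $\|\mathbf V\|_{L^2}\le\|\mathbf U\|_{L^2}/(1+\beta)$, and

$$\|\mathbf V-\mathbf U\|_{L^2}\ge\frac\beta{1+\beta}\|\mathbf U\|_{L^2}.$$

As in the energy estimate of Jiao et al. (2026b), the paths have speed $\|\mathbf U\|=\dot s(T)\arccos(\mathbf Z_0^\top\mathbf R)\ge\dot s(T)\|\mathbf Z_0-\mathbf R\|$. So $\chi\,\mathbb E\|\mathbf Z_0-\mathbf R\|^2\le d^\star\mathcal R_{\rm FM}$.

Sections B.4–B.6 use the cost only through Lemma 2 and the bound $\mathbb E\operatorname{cost}\le d^\star\mathcal R_{\rm FM}$. Replace the cost by $\chi\|\mathbf z-\mathbf r\|^2$, for which this bound has just been proved. If $\|\mathbf z-\mathbf z'\|\le\Delta-g/2$ and $\|\mathbf r-\mathbf r'\|\ge\Delta$, then one of $\|\mathbf z-\mathbf r\|$ and $\|\mathbf z'-\mathbf r'\|$ is at least $g/4$. That path costs at least $\chi g^2/16\ge\theta$, so Lemma 2 holds with $M=1$. $\square$

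## C Proof of Theorem 4

### C.1 A Common Construction

Take $d^\star=K'=K$ even, and let each $\mathcal S_j=\{\mathbf c_j\}$ consist of the $j$th standard basis vector. Given points $\mathbf z_1,\dots,\mathbf z_K\in\mathbb S$ and a random pair $(Y,I)\in[K]^2$, set

$$\mathcal X=\{(\mathbf z_j,k,i):j,k\in[K],\ i\in[N]\},\qquad\mathbf X=(\mathbf z_I,Y,1),\qquad f(\mathbf z,k,i)=\mathbf z .$$

Then $f$ is $1$-Lipschitz. Let $A_1$ be the identity, and let $A_i(\mathbf z,k,\cdot)=(\mathbf z_k,k,i)$ for $i\ge2$. The identity view has target $\mathbf c_I$, and all other views have target $\mathbf c_Y$. We take $N=1$ except in case (a).

In the plane of $\mathbf c_{2i-1}$ and $\mathbf c_{2i}$, put $\mathbf a_\pm=(\mathbf c_{2i-1}\pm\mathbf c_{2i})/\sqrt2$. Choose $\vartheta_0\in[0,\pi/4]$ and place $\mathbf z_{2i-1},\mathbf z_{2i}$ at $\cos\vartheta_0\,\mathbf a_+\pm\sin\vartheta_0\,\mathbf a_-$. Their paths have angles $\pm\vartheta(t)$, where $\vartheta(t)=\vartheta_0+(\pi/4-\vartheta_0)t$. Both velocities are reproduced exactly by the linear map

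$$\dot\vartheta\,\big(\cot\vartheta\ \mathbf a_-\mathbf a_-^\top-\tan\vartheta\ \mathbf a_+\mathbf a_+^\top\big),$$

whose norm is $\dot\vartheta\cot\vartheta$. The field is the direct sum of these blocks, and $\ell(t)$ is its norm. We use three types of plane.

- **Resting:** $\vartheta_0=\pi/4$. The block and the costs are zero.
- **Narrow:** $\vartheta_0=\pi/(4L)$. The costs are zero, and the two points are at distance $d_L=2\sin\frac\pi{4L}\le\frac\pi{2L}$.
- **Collapsed:** $\vartheta_0=0$, with the block set to zero for $t<1/L$. Each path costs $\pi^2/(16L)$.

No example mixes narrow and collapsed planes. For either type,

$$\ell\le\frac\pi4\cot\frac\pi{4L}\le L,\qquad e^{\Lambda(1)}=\frac{\sin(\pi/4)}{\sin(\pi/(4L))}=\frac\Delta{d_L}\le L .$$

### C.2 Loss Coefficients and Margins

**(a)** Use one narrow plane. Let $Y$ be uniform, and let $I\ne Y$ with probability $\alpha$, independently of $Y$. The map $A_2$ gives $\sigma=1$ and $\delta=0$. Then $\operatorname{Err}^*=\alpha$, while

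$$d^\star\mathcal R_{\rm align}=\frac{2(N-1)}{N^2}\,\alpha\,d_L^2\le\frac{\pi^2\alpha}{2NL^2}\le\frac{5\alpha}{NL^2}.$$

**(b)** Let $I=Y$ be uniform. Choose $K$ so that a fraction $2\alpha$ of the planes can be collapsed, and let the others rest. The two classes in a collapsed plane have the same representation. Thus $\operatorname{Err}^*=\alpha$, while $d^\star\mathcal R_{\rm FM}=\pi^2\alpha/(8L)\le5\alpha/(4L)$.

**(c)** Use one narrow plane, with $Y$ and $I$ independent and uniform. Then $\operatorname{Err}^*=\frac12$, $\sigma=1$, and $\delta=d_L=\Delta e^{-\Lambda(1)}\le\Delta/M$. Strict inequality would contradict Theorem 2(a), so $L_f\delta=\Delta/M$.

**(d)** Use two narrow planes and uniform $Y$. Let $I=Y$, except that the values $1$ and $3$ are exchanged with probability $1-\sigma=2/L\le\frac12$. Each core is a single point. Then $\mathbf m_2=\mathbf z_2$, and

$$\|\mathbf z_1-\mathbf m_3\|\ge\|\mathbf z_1-\mathbf m_1\|=2\sqrt2/L>d_L=\|\mathbf z_1-\mathbf m_2\| .$$

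So $\mathbf z_1$ is assigned to neither class $1$ nor class $3$. By symmetry, the same holds for $\mathbf z_3$. Both classes are therefore always misclassified.

### C.3 Merged Classes at Zero Loss

In the last two cases all planes rest and each core is a single point.

**(e)** Let $p_k=1/(K-1)$ for $k\le K-2$, and let the last two classes share the remaining mass equally. Set $I=K$ with probability $1/K$, independently of $Y$. Otherwise set $I=\min(Y,K-1)$. Then $I$ is uniform and $\sigma=1-1/K$. Component $K-1$ contributes $\frac1{2K}$ to $\operatorname{Err}^*$, component $K$ contributes $\frac1K(1-\frac1{K-1})$, and the others contribute nothing.

**(f)** Index classes and components by $0,\dots,K-1$, and set

$$p_0=\frac1{1+h(1-\sigma)},\qquad a=(1-\sigma)p_0,\qquad p_k=a\,2^{-\lfloor\log_2k\rfloor}\quad(k\ge1).$$

The positive indices form a binary tree with $h$ levels, each of mass $a$. Send each class $k\ge1$ entirely to component $\lfloor k/2\rfloor$. Class $0$ keeps its core, of mass $\sigma p_0$, in component $0$. It sends mass $p_j$ to each leaf $j\ge K/2$, which uses its remaining mass $a$. Every component $j$ then has mass exactly $p_j$.

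Component $0$ contributes $\min(\sigma p_0,a)=a$ to $\operatorname{Err}^*$. The components $1\le j<K/2$ have total mass $(h-1)a$, and each is shared equally by two classes. The leaves contain only class $0$. Therefore

$$\operatorname{Err}^*=a+\frac{(h-1)a}2=\frac{(h+1)(1-\sigma)}{2\{1+h(1-\sigma)\}}.\qquad\square$$
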